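\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lP}{\underline{P}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cint}{(\mathrm{C})\!\!\int}

\title{A Single Short Proof of the Transport Equivalences\\ for $\epsilon$-Contaminated Credal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Caprio showed that, for $\epsilon$-contaminated credal sets, the lower probability Monge problem and the restricted lower probability Kantorovich problem are equivalent to the classical ones. We prove both equivalences at once, with one cancellation and the layer-cake formula. The proof uses no conditioning, cores, compactness or duality. It holds on arbitrary measurable spaces, for every nonnegative measurable cost. We also check the two conventions behind the result: the level $\epsilon=1$ must be excluded, and the Monge equivalence can fail if the unnormalized lower envelope is replaced by the coherent one.
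\end{abstract}

\section{Introduction}\label{intro}

Optimal Transport (OT) compares a probability measure $P$ on $\X$ with a probability measure $Q$ on $\Y$, given the cost $c(x,y)$ of carrying a unit of mass from $x$ to $y$. Monge's problem searches among maps,
\begin{equation}\label{monge}
\inf\left\{\int_\X c(x,T(x))\,P(\mathrm{d}x) : T_\#P=Q\right\},
\end{equation}
where $T_\#P=P\circ T^{-1}$. Kantorovich's problem searches the set $\Gamma(P,Q)$ of joint probability measures with marginals $P$ and $Q$,
\begin{equation}\label{kant}
\inf\left\{\int_{\X\times\Y} c \dd G : G\in\Gamma(P,Q)\right\}.
\end{equation}

When $P$ and $Q$ are only partly trusted, one can let a fraction $\epsilon$ of their mass be arbitrary. Each then becomes a set of probabilities, called an $\epsilon$-contaminated credal set, which is described by a lower probability. \citet{caprio} formulated a Lower Probability Monge problem (LPM) and a Restricted Lower Probability Kantorovich problem (RLPK). His main result, Theorems 8 and 11 of that paper, is that for $\epsilon$-contaminations on separable spaces they are equivalent to \eqref{monge} and \eqref{kant}, respectively.

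\textbf{Contributions.} We address two questions.

\textbf{Question 1:} How little is needed to prove the two equivalences?

Two displayed formulas suffice for both (Theorem \ref{thm}). A map and a plan are each a pair of random variables, and we rescale the measure on the space where the pair is defined. This replaces two separate proofs with one, removes the passage through conditional lower probabilities, and drops the separability hypothesis.

\textbf{Question 2:} Which of the remaining conventions are necessary?

The condition $\epsilon<1$, tacit in the original proofs, is necessary (Remark \ref{rem-eps}). So is, for Monge's problem, Caprio's choice of the unnormalized envelope (Appendix \ref{app-coh}). Neither fact is used in the proof of Theorem \ref{thm}.

\textbf{Motivation and Related Work.} We know of two earlier arguments. \citet{caprio} proves the Monge case by rescaling the constraint and the Choquet cost, appealing to two results on Choquet integrals and to a lemma on cores. For the Kantorovich case he starts again. He identifies the feasible plans by geometric conditioning on each coordinate, records their compactness via Prokhorov's theorem, and rescales the cost a second time. Later, \citet{iipm} gave another derivation of the Kantorovich case. It rests on Kantorovich--Rubinstein duality, and so concerns metric costs on a single space.

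The idea that the factor $1-\epsilon$ cancels is Caprio's, as is the observation that the Choquet integrals involved are ordinary integrals. His proofs are already elementary. Our simplification brings no new mechanism: it shows that this one, applied once, is the whole proof. Viewing maps and plans as pairs of random variables is the standard language of couplings \citep[Chapter 1]{villani}.

Transport problems for general capacities are studied by \citet{gal} and \citet{ghossoub}. \citet{yu} reduce a different problem, in which the marginals range over contamination sets, to classical OT. We use none of these results.

\textbf{Structure of the Paper.} Section \ref{back} fixes notation. Section \ref{main} states the two problems and proves the theorem, and Section \ref{concl} sums up. The appendices discuss the coherent envelope and conditioning.

\section{Background}\label{back}

Probability measures are countably additive unless we say otherwise, and integrals take values in $[0,\infty]$.

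\begin{definition}[Pushforward and Choquet Integral]\label{def-choq}
Let $\nu$ be a monotone set function on a measurable space $\Z$, with values in $[0,1]$ and $\nu(\emptyset)=0$. Its pushforward by a measurable map $U$ is $U_\#\nu\coloneqq\nu\circ U^{-1}$. The Choquet integral \citep{choquet} of a measurable $f:\Z\to[0,\infty)$ is
\[
\cint f\dd\nu\coloneqq\int_0^\infty \nu(\{f\geq t\})\dd t.
\]
\end{definition}

Caprio's definition also covers signed and nonmeasurable integrands. It reduces to this one here, because the negative part of $f$ vanishes and its level sets are measurable.

The only fact from analysis that we need is the layer-cake formula. For a probability measure $\mu$ on $\Z$ and a measurable $f:\Z\to[0,\infty)$,
\begin{equation}\label{cake}
\int_0^\infty\mu(\{f\geq t\})\dd t=\int_\Z f\dd\mu.
\end{equation}
This is Tonelli's theorem applied to the indicator of $\{(z,t):0\leq t\leq f(z)\}$.

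\section{Main Results}\label{main}

Let $P$ and $Q$ be probability measures on arbitrary measurable spaces $(\X,\mathcal{F})$ and $(\Y,\mathcal{G})$. Equip $\X\times\Y$ with a $\sigma$-algebra $\mathcal{H}\supseteq\mathcal{F}\otimes\mathcal{G}$, for instance the Borel one in the topological setting. Let $c:\X\times\Y\to[0,\infty)$ be $\mathcal{H}$-measurable. The marginals of a set function on $\mathcal{H}$ are its pushforwards by the projections $\pi_\X$ and $\pi_\Y$. In both Monge problems, $T$ ranges over the measurable maps for which the integrand $x\mapsto c(x,T(x))$ is measurable.\footnote{Every measurable $T$ qualifies when $\mathcal{H}=\mathcal{F}\otimes\mathcal{G}$. This is the case for the Borel $\sigma$-algebras of separable metric spaces.}

Fix $\epsilon\in[0,1)$ and write $s\coloneqq1-\epsilon>0$. The $\epsilon$-contamination of a probability measure $\mu$ is the set of mixtures $s\mu+\epsilon R$, where $R$ is any finitely additive probability. As in \citet[Section 3]{caprio}, its \emph{lower envelope} means the unnormalized set function $s\mu$. Thus
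\[
\lP=sP,\qquad \lQ=sQ.
\]
This is the convention under which Caprio's theorems are stated. The normalized envelope is treated in Appendix \ref{app-coh}.

\subsection{The LPM And RLPK Problems}

The following are Definitions 7 and 10 of \citet{caprio}, for these $\lP$ and $\lQ$.

\begin{definition}[Lower Probability Monge Problem, LPM]\label{def-lpm}
Minimize $\cint c(x,T(x))\,\lP(\mathrm{d}x)$ over the maps $T:\X\to\Y$ with $T_\#\lP=\lQ$.
\end{definition}

\begin{definition}[Restricted Lower Probability Kantorovich Problem, RLPK]\label{def-rlpk}
Minimize $\cint c\dd\la$ over $\la\in\Gamma_R(\lP,\lQ)$. Here $\Gamma_R(\lP,\lQ)$ consists of the lower envelopes $\la=sG$, with $G$ a probability measure on $\X\times\Y$, such that $\la$ has marginals $\lP$ and $\lQ$.
\end{definition}

Caprio also attaches geometric conditionals to each plan. This places no further constraint on the plan; see Appendix \ref{app-cond}.

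\subsection{Equivalence With The Classical Problems}

\begin{theorem}[LPM and RLPK Are the Classical Problems]\label{thm}
For every $\epsilon\in[0,1)$, the following hold.
\begin{enumerate}
\item[(i)] LPM and Monge's problem \eqref{monge} have the same feasible maps.
\item[(ii)] The map $G\mapsto sG$ is a bijection from $\Gamma(P,Q)$ onto $\Gamma_R(\lP,\lQ)$.
\end{enumerate}
In both cases, the lower probability cost of each competitor is $s$ times its classical cost. Hence $T$ solves LPM if and only if it solves \eqref{monge}, $sG$ solves RLPK if and only if $G$ solves \eqref{kant}, and the two infima are $s$ times the classical ones.
\end{theorem}

\begin{proof}
Let $U$ and $V$ be random variables with values in $\X$ and $\Y$, defined on a probability space $(\Z,\mu)$, with $c(U,V)$ measurable. Since $(s\mu)\circ U^{-1}=s(\mu\circ U^{-1})$, and likewise for $V$, cancelling $s>0$ gives
\[
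\bigl(U_\#(s\mu),V_\#(s\mu)\bigr)=(sP,sQ)\iff\bigl(U_\#\mu,V_\#\mu\bigr)=(P,Q).
\]
By Definition \ref{def-choq} and \eqref{cake},
\[
\cint c(U,V)\dd(s\mu)=\int_0^\infty s\mu(\{c(U,V)\geq t\})\dd t=s\int c(U,V)\dd\mu.
\]
The choice $(\mu,U,V)=(P,\id,T)$ gives (i) and its cost identity. The choice $(\mu,U,V)=(G,\pi_\X,\pi_\Y)$ gives (ii) and its cost identity, since $sG$ determines $G$. Finally, multiplication by $s$ is an increasing bijection of $[0,\infty]$, so it preserves minimizers and commutes with infima.
\end{proof}

The theorem does not require that a feasible map exist, that the costs be finite, or that the infima be attained.

\begin{remark}[On the Contamination Level]\label{rem-eps}
Caprio defines contaminations for $\epsilon\in[0,1]$, but his proofs also cancel $1-\epsilon$, and the result is false at $\epsilon=1$. Take $P=Q$ uniform on $\{0,1\}$ and $c(x,y)=|x-y|$. All the envelopes are zero, so all four maps solve LPM, whereas only the identity solves \eqref{monge}. Likewise, the only RLPK plan is the envelope of every coupling, optimal or not.

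Nothing is lost by using a common level for $P$ and $Q$. Pushforwards preserve total mass, so with two different levels neither LPM nor RLPK has a feasible point.
\end{remark}

\subsection{Equivalence Between The Two Lower Probability Problems}

For completeness we also prove the remaining theorem of \citet[Theorem 14]{caprio}, by the usual identification of a map with the plan carried by its graph.

\begin{proposition}[Optimal Plans Carried by a Graph]
Let $\mathcal{H}=\mathcal{F}\otimes\mathcal{G}$, and let $T$ be measurable. If $(\id,T)_\#\lP$ solves RLPK, then $T$ solves LPM, and the two problems have the same value.
\end{proposition}

\begin{proof}
For a measurable $S:\X\to\Y$, put $\la_S\coloneqq(\id,S)_\#\lP=s\,(\id,S)_\#P$. Its marginals are $\lP$ and $S_\#\lP$, and $\la_S(\{c\geq t\})=\lP(\{x:c(x,S(x))\geq t\})$ for all $t$. So $S$ is feasible for LPM exactly when $\la_S$ is feasible for RLPK, and their costs agree. The optimality of $\la_T$ now gives both claims.
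\end{proof}

\section{Conclusion}\label{concl}

With unnormalized envelopes, an $\epsilon$-contamination only changes the unit of mass. Such a change affects neither the constraints on a pair of random variables nor the ranking of pairs by cost. Both of Caprio's equivalences are instances of this fact, on any measurable spaces and for every $\epsilon<1$. Like the original result, ours makes no claim about the unrestricted Kantorovich problem, whose plans need not be additive.

\appendix

\section{On The Coherent Envelope}\label{app-coh}

Let $\mu$ be a probability measure on $\Z$. The setwise infimum of its $\epsilon$-contamination is the coherent lower probability $\mu'$ given by $\mu'(\Z)=1$ and $\mu'(E)=s\mu(E)$ for $E\neq\Z$. For a measurable $f:\Z\to[0,\infty)$, we have $\{f\geq t\}=\Z$ exactly when $t\leq\inf f$. Hence \eqref{cake} gives
\begin{equation}\label{lv}
\cint f\dd\mu'=s\int f\dd\mu+\epsilon\inf_\Z f,
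\end{equation}
the familiar formula for linear-vacuous mixtures \citep[Section 2.9.2]{walley}.

\begin{proposition}[Transport of Coherent Envelopes]\label{prop-coh}
Let $\epsilon\in(0,1)$, and replace $sP$, $sQ$, $sG$ by $P'$, $Q'$, $G'$ in Definitions \ref{def-lpm} and \ref{def-rlpk}. Then $G'$ solves RLPK if and only if $G$ solves \eqref{kant}. In contrast, LPM and \eqref{monge} can have different unique solutions, even for the quadratic cost on two-point subsets of $\mathbb{R}$.
\end{proposition}

\begin{proof}
Since $A\times\Y=\X\times\Y$ exactly when $A=\X$, we have $(\pi_\X)_\#(G')=((\pi_\X)_\#G)'$, and likewise for $\pi_\Y$. The map $\mu\mapsto\mu'$ is injective, so $G'$ is feasible exactly when $G\in\Gamma(P,Q)$. By \eqref{lv} its cost is $s\int c\dd G+\epsilon\inf c$. The last term is a finite constant, which proves the first claim.

For the second, put $a=1/\epsilon$. Let $P$ and $Q$ be uniform on $\X=\{0,1\}$ and $\Y=\{a,a+1\}$, and let $c(x,y)=(x-y)^2$. In both problems the feasible maps are the two bijections. The increasing one has constant pointwise cost $a^2$, so it costs $a^2$ in both problems. The decreasing one has pointwise costs $(a+1)^2$ and $(a-1)^2$. Its classical cost is $a^2+1$, while by \eqref{lv} its Choquet cost is
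\[
(1-\epsilon)(a^2+1)+\epsilon(a-1)^2=a^2+1-2\epsilon a=a^2-1.
\]
So only the increasing map solves \eqref{monge}, and only the decreasing map solves LPM.
\end{proof}

Appendix A of \citet{caprio} states that the Monge equivalence extends to coherent envelopes when the cost is bounded. The last step of the computation there omits the term $\epsilon\inf f$ in \eqref{lv}, and Proposition \ref{prop-coh} shows that the extension fails. His Theorems 8 and 11 are not affected.

\section{On The Role Of Conditioning}\label{app-cond}

\citet{caprio} conditions a plan $\la$ by the geometric rule,
\[
\la(A\mid B)\coloneqq\frac{\la(A\times B)}{\lQ(B)}\qquad\text{whenever }\lQ(B)>0,
\]
and symmetrically in the other coordinate. The rule defines the conditional from the plan. Every plan with marginals $\lP$ and $\lQ$ therefore satisfies $\la(A\times B)=\la(A\mid B)\,\lQ(B)$ for such $B$. If instead $\lQ(B)=0$, monotonicity gives $\la(A\times B)\leq\la(\X\times B)=0$. Requiring the decomposition thus excludes no plan, and the feasible set in Definition \ref{def-rlpk} is the same as Caprio's.

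\end{document}
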